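# Congestion-Minimizing Network Update with Small Flows: The Exponent Is 4/5

Claude

*Autonomous unpublished manuscript*

**Abstract**—A controller that migrates flows in stages must limit the congestion that arises while old and new routes coexist. For a prescribed number of stages, Zheng, Xu, Chen, Dai and Wu approximate the minimum transient congestion within $O(\log k)$ on networks with $k$ switches, and within 4 on fat-trees. A known argument lowers both factors to 2. We determine how much better one can do when flows are small and paths are short. Suppose that the optimum is at least 1, that the candidate paths of unsplittable flows have at most $L$ links, and that each such flow needs at most a $\delta$ fraction of any link on them. We give a deterministic polynomial-time algorithm with ratio $\min\{2,\,1+O(\delta^{4/5}L^{2/5})\}$, whatever the network size and the number of stages. For all fixed $\delta\le1$ and $11\le L\le 11\delta^{-1/3}$, we prove that ratio $1+c\,\delta^{4/5}L^{2/5}$ is NP-hard to achieve on general networks with prescribed candidate paths, where $c>0$ is an absolute constant. The linear relaxation has an integrality gap of the same order in this range.

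**Index Terms**—SDN, network update, transient congestion, unsplittable flow, discrepancy.

## 1 Introduction

The switches of a software defined network (SDN) do not install new rules at the same instant. While a flow is being moved, capacity must be available on both its old and its new path. Controllers therefore divide an update into stages [2], [3]. Zheng et al. [1] introduced the *minimum congestion update problem* (MCUP): given the number of stages, choose their routings so as to minimize the worst transient link utilization. Their main theorem is a randomized $O(\log k)$-approximation for instances whose optimum $\mu^*$ exceeds 1. For fat-trees they obtain the factor 4.

Even a direct update at most doubles the congestion, by an argument recorded by Henzinger et al. [8]. The question is thus how close to the optimum an algorithm can get. In a data center, paths are short and a single flow is typically small compared with a link. Let $L$ bound the path length and $\delta$ the ratio of demand to capacity. For constant $L$, a *static* fractional routing can be rounded with error $O(\delta)$ by the Beck–Fiala method [11]. An update plan is harder to round, because decisions at different stages interact.

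We make three contributions. First, we show that this interaction has an unavoidable cost. For fixed $\delta\le 1$ and $11\le L\le11\delta^{-1/3}$, it is NP-hard to distinguish $\mu^*=1$ from $\mu^*>1+c\,\delta^{4/5}L^{2/5}$ on general networks with prescribed candidate paths (Theorem 1).

Our second contribution is a matching algorithm (Theorem 4). For all $\delta$ and $L$, and every instance with $\mu^*\ge1$, it has ratio

$$\min\{2,\ 1+O(\delta^{4/5}L^{2/5})\}.$$

It adds no stages and accepts any mixture of splittable and unsplittable flows. On fat-trees with the usual up–down paths the ratio is $\min\{2,1+O(\delta^{4/5})\}$. The main idea is that a fractional plan in which flows move often can be modified to release capacity. That capacity pays for rounding different parts of the plan separately.

Our third contribution concerns the *bounded congestion update problem* (BCUP) of [1]. For any attainable congestion threshold $\sigma\ge1$, we use no more than the optimal number of stages and exceed $\sigma$ by a factor $1+O(\delta^{4/5}L^{2/5})$ (Theorem 5).

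We discuss earlier work in §2. The model and the hardness result are in §3. We give a rounding algorithm in §4, and in §5 a smoothing algorithm that prepares its input. BCUP is treated in §6, and §7 concludes.

## 2 Related Work

We first review network updates and then the rounding tools that we use.

Reitblatt et al. [4] introduced the two-phase updates that underlie the model. SWAN [2] and zUpdate [3] compute staged plans by linear programming. We use SWAN's observation that linear interpolation over $T$ transitions costs a factor of at most $1+1/T$. Brandt et al. [5] show that congestion-free migration is decidable in polynomial time for splittable flows and NP-hard for unsplittable ones. Foerster [6] gives further complexity bounds; see also the survey [7].

The closest approximation results are those of [1] and [8]. In a model where nodes are updated individually, Henzinger et al. [8] show that doubling the capacities always suffices, and that feasibility with factor $2-\epsilon$ is NP-hard to decide. Their upper bound carries over to MCUP. None of these guarantees tends to 1 as flows become small. Ferreira et al. [9] study the static routing problem in Clos networks.

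Randomized rounding [10] has error of order $\sqrt\delta$, up to logarithmic factors. We use instead the recent constructive solution of the Komlós problem by Guo, Fang and Lu [12], together with bit-by-bit rounding [13], [14] and systematic sampling [18]. As §3.1 explains, direct use of these tools yields only the exponent $2/3$.

Our reduction starts from set splitting [16], [17] and amplifies its gap with a sign matrix, an idea of Charikar, Newman and Nikolov [15]. The additional difficulty here is that a flow can revise its choice during the update.

## 3 An Optimization Framework

### 3.1 A Motivating Example

Take $N$ unit flows and two parallel paths of capacity $N/2$. If two consecutive stages split every flow evenly, the transition between them has congestion 1. If the two stages are rounded independently, as in [1], a flow occupies a given path during the transition with probability $3/4$. The expected utilization is $3/2$, however large $N$ is.

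One can instead choose the whole sequence of paths of a flow at once. Over $T$ transitions, its load vector has Euclidean norm $O(\delta\sqrt{LT})$, and vector balancing gives an error of that order. Interpolation lets us cap the number of transitions at $T_0$ at cost $1/T_0$. For constant $L$, the best choice of $T_0$ gives error $O(\delta^{2/3})$. To do better, we will cut the sequences into pieces and pay for the cuts.

### 3.2 Network Model and Problem Definitions

The network is a directed graph with link set $E$ and capacities $C_e$. Flow $f$ has demand $d^f$ and an explicit list $P(f)$ of candidate paths. A *routing* gives each flow a probability vector $(x_{f,p})_{p\in P(f)}$, which must be integral if $f$ is unsplittable.

A *plan* is a sequence of routings $x^0,\dots,x^T$ in which $x^0=\alpha$ and $x^T=\gamma$ are given. Transition $s$ leads from stage $s-1$ to stage $s$. As in [1], its load on link $e$ is

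$$\frac1{C_e}\sum_f d^f\sum_{p\in P(f):\,e\in p}\max(x^{s-1}_{f,p},x^s_{f,p}).\tag{1}$$

The *congestion* of the plan is the maximum of (1) over $e$ and $s$.

**Problem 1 (MCUP).** Given $T$, find a plan of minimum congestion $\mu^*$.

**Problem 2 (BCUP).** Given $\sigma$, find a plan of congestion at most $\sigma$ with the fewest stages.

**Definition 1.** In a *$(\delta,L)$-instance*, every candidate path of every unsplittable flow $f$ has at most $L$ links, and $d^f\le\delta C_e$ on each of them. Splittable flows are unrestricted. We write $\eta=\delta\sqrt L$.

All data are rational. For MCUP, polynomial time means polynomial in $T$ and the input length. Constants in $O(\cdot)$ are absolute, and vector inequalities are coordinatewise.

### 3.3 Problem Formulation

Dropping integrality at the intermediate stages gives *fractional plans*. Their minimum congestion $\tilde\mu\le\mu^*$ is computed by the linear program of [1].

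Let $\mu_0$ be the largest link utilization in $\alpha$ or $\gamma$. Clearly $\mu_0\le\tilde\mu$. The *one-shot plan* $\alpha,\gamma,\dots,\gamma$ has congestion at most $2\mu_0$. The *interpolation* $x^s=(1-s/T)\alpha+(s/T)\gamma$ satisfies

$$\max(x^{s-1},x^s)\le\Big(1-\frac{s-1}T\Big)\alpha+\frac sT\gamma,$$

so its congestion is at most $(1+1/T)\mu_0$.

A *trajectory* of $f$ is a sequence $\pi=(\pi_0,\dots,\pi_T)$ of paths in $P(f)$. It *moves* at transition $s$ if $\pi_s\ne\pi_{s-1}$. For $p\in P(f)$, let $v_p\in\mathbb R^E$ have entry $d^f/C_e$ for $e\in p$, and zero elsewhere. For unsplittable flows, $\|v_p\|_2\le\eta$. The load of $\pi$ is

$$\ell_\pi(s)=v_{\pi_{s-1}}+\mathbf 1[\pi_s\ne\pi_{s-1}]\,v_{\pi_s}.$$

A *trajectory plan* gives each flow $f$ an explicitly listed distribution $\nu_f$ on trajectories, with marginals $\alpha_f$ at stage 0 and $\gamma_f$ at stage $T$. Its load is $\sum_f\mathbb E_{\nu_f}\ell_\pi(s)$.

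**Lemma 1.** A fractional plan can be converted in polynomial time into a trajectory plan with the same loads. Conversely, the stage marginals of $\nu_f$ contribute at most $\mathbb E_{\nu_f}\ell_\pi(s)$ to (1).

*Proof:* Form a layered graph with a copy of $P(f)$ for each stage. Between consecutive layers, send $\min(x^{s-1}_{f,p},x^s_{f,p})$ from $p$ to $p$. Send the remaining mass arbitrarily from paths whose share falls to paths whose share rises. Decompose this unit flow into polynomially many trajectories. Then $\Pr[p\in\{\pi_{s-1},\pi_s\}]=\max(x^{s-1}_{f,p},x^s_{f,p})$. For an arbitrary distribution, this probability is at least the maximum of the two marginals. □

### 3.4 Hardness Analysis

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Fix $\delta\in(0,1]$ and an integer $L$ with $11\le L\le11\delta^{-1/3}$. It is NP-hard to distinguish $(\delta,L)$-instances with $\mu^*=1$ from those with $\mu^*>1+c\eta^{4/5}$. This holds even when all flows are unsplittable with unit demand and $\tilde\mu=1$.

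We use the following result [17, Lemma 3.2], which builds on [16]. Consider families of four-element sets in which each element lies in at most three sets. For some constant $\theta_0>0$, it is NP-hard to distinguish two cases:

- **Yes:** some subset of the elements contains exactly half of every set.
- **No:** every subset fails to do so for at least a $\theta_0$ fraction of the sets.

We also need a matrix that has large discrepancy even against a slowly changing vector.

**Lemma 2.** There is an absolute constant $K_0$ such that, for every power of two $t$ and $m=512t$, some $A\in\{\pm1\}^{m\times t}$ has the following property. For all $y(1),\dots,y(m)\in\{-2,\dots,2\}^t$,

$$\frac1m\sum_{i=1}^m|\langle A_i,y(i)\rangle|\ge\frac{\|y(1)\|_2}{16}-K_0\sqrt V,\qquad V=\sum_{i<m}\|y(i+1)-y(i)\|_1 .$$

Here $A_i$ is row $i$ of $A$. We prove the lemma in Appendix A.

*Proof of Theorem 1:* We first make the set family regular. Delete unused elements and take two disjoint copies. For each original element of degree $d$, add $3-d$ copies of the pair formed by its two copies. Every element now lies in exactly three sets.

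In the Yes case, use a solution on one copy and its complement on the other. This halves every set, and also the ground set. In the No case, at least a fraction $\theta=\theta_0/5$ of the sets fail. If there are now $n$ elements and $Q$ sets, then $3n\le4Q$.

*Parameters.* Let $R$ be the largest power of two not exceeding $L/11$. Let $t$ be the least power of two with $t\ge(R^2/\delta)^{2/5}$. Put

$$m=512t,\qquad T=m/R+1,\qquad B=\lceil4/\delta\rceil,\qquad N=nt .$$

Since $R\le\delta^{-1/3}$, we have

$$R^2\le t,\qquad 2t\le B\le5t^{5/2}/R^2,\qquad t/R\le T\le513t/R.\tag{2}$$

By taking disjoint copies of the family, we may assume $N\ge2B$. The matrix $A$ of Lemma 2 has constant size. Assign its row $i$ to stage $s(i)=\lceil i/R\rceil\in\{1,\dots,T-1\}$.

*Construction.* Create the following vertex-disjoint links.

- Links $a_1,\dots,a_{T-1}$ and $b_0,\dots,b_T$ have capacity $N$.
- Links $g_0,\dots,g_{T-1}$ have capacity $N/2$.
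- For each set $S$, row $i$ and sign $z$, a *test link* $e(S,i,z)$ has capacity $B$. It carries $B-\frac{|S|}2|\{j:A_{ij}=z\}|$ unit flows that have no alternative path.

There are two further kinds of unit flows. We describe a path by the links above that it uses, omitting links whose index is out of range.

- For $1\le i\le T$, the *clock bundle* $D_i$ consists of $N$ flows. Each has just two paths: the initial path $\{a_i,b_{i+1}\}$ and the final path $\{a_{i-1},b_{i-2}\}$.
- For each element $w$ and each $j\le t$ there is a *choice flow* $(w,j)$. It has initial path $p_0=\{b_0\}$, final path $p_T=\{b_T\}$, a *home path* $\{g_0\}$, and, for $1\le s<T$, the path
$$p_s=\{b_s,g_s\}\cup\{e(S,i,A_{ij}):S\ni w,\ s(i)=s\}.$$

To realize these sets as simple paths, give each flow its own source and destination. Join consecutive links by connectors whose capacity is twice the total number of flows. Each path has at most $2(3R+2)+1\le L$ links, and every capacity is at least $1/\delta$. Link $b_0$ is initially full, so $\tilde\mu\ge1$.

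*Yes case.* Move $D_i$ at transition $i$. If $w$ is in the solution, let each $(w,j)$ follow $p_0,p_1,\dots,p_T$. Otherwise keep it at home in all intermediate stages.

Link $a_i$ carries $D_i$ through transition $i$, and $D_{i+1}$ afterwards. Link $b_r$ carries $D_{r-1}$ through transition $r-1$, choice flows in transitions $r$ and $r+1$, and $D_{r+2}$ afterwards. Each link $g_s$ carries at most $N/2$ flows, and each test link at most $B$. Hence $\mu^*=1$.

In both the Yes and the No case, giving each choice flow these two trajectories with weight $1/2$ each shows that $\tilde\mu=1$.

*No case.* Suppose that a plan has congestion at most $1+\beta$, where $\beta=\kappa/T^2$ and $\kappa$ is a small absolute constant. We derive a contradiction in three steps.

*Step 1: the clock is accurate.* Let $u_i(s)$ be the fraction of $D_i$ on its final path at stage $s$. Set $u_i=1$ for $i\le0$ and $u_i=0$ for $i>T$. For $2\le i\le T$, link $a_{i-1}$ gives $u_i(s)\le u_{i-1}(s-1)+\beta$. Iterating back to stage 0, or forward to stage $T$, yields

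$$u_i(s)\le T\beta\quad(i>s),\qquad u_i(s)\ge1-T\beta\quad(i\le s).\tag{3}$$

*Step 2: few flows revise their choice.* Fix $1\le s<T$ and $s'\in\{s-1,s+1\}$. Link $b_r$ shows that the number of choice flows on their path $p_r$ at stage $s$ is at most

$$N\big(\beta+u_{r-1}(s')-u_{r+2}(s')\big).$$

Sum over $r<s$ with $s'=s+1$, and over $r>s$ with $s'=s-1$. In each sum the $u$-terms telescope, and by (3) they total at most $3T\beta$. So at most $7T\beta N$ choice flows are neither on $p_s$ nor at home.

Let $Z_s$ and $H_s$ be the sets of choice flows that are, at stage $s$, on $p_s$ and at home respectively. Links $g_s$ and $g_0$ bound both sizes by $(1+\beta)N/2$. Therefore

$$|Z_s|,\ |H_s|\ge(1-\beta)N/2-7T\beta N\ge N/2-8T\beta N.\tag{4}$$

For $s\le T-2$, link $g_0$ also gives $|H_s\cup H_{s+1}|\le(1+\beta)N/2$. With the first bound in (4), this gives $|H_s\triangle H_{s+1}|\le16T\beta N$. Hence

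$$|Z_s\triangle Z_{s+1}|\le30T\beta N.\tag{5}$$

*Step 3: the tests cannot all be passed.* Define

$$y_S(i)_j=|\{w\in S:(w,j)\in Z_{s(i)}\}|-|S|/2 .$$

The test links give $\sum_{j:A_{ij}=z}y_S(i)_j\le\beta B$ for both signs $z$. Thus $|\langle A_i,y_S(i)\rangle|\le2\beta B-\sum_jy_S(i)_j$. By regularity, $\sum_S\sum_jy_S(i)_j=3(|Z_{s(i)}|-N/2)$. Using (4), $N\le4Qt/3$ and (2), we get for every $i$

$$\sum_S|\langle A_i,y_S(i)\rangle|\le Q(2\beta B+32T\beta t)\le42\kappa Q\sqrt t.\tag{6}$$

For each $j$, at least $\theta Q$ sets have $y_S(1)_j\neq0$. An integer vector $y\in\mathbb Z^t$ has $\|y\|_2\ge|\operatorname{supp}y|/\sqrt t$, so $\sum_S\|y_S(1)\|_2\ge\theta Q\sqrt t$.

Let $V_S$ be the variation of $y_S$ as in Lemma 2. By (5), $\sum_SV_S\le90T^2\beta N\le120\kappa Qt$. By Cauchy–Schwarz, $\sum_S\sqrt{V_S}\le Q\sqrt{120\kappa t}$. Summing Lemma 2 over $S$ and comparing with (6) gives

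$$\theta/16\le42\kappa+K_0\sqrt{120\kappa}.$$

This is false for small $\kappa$. Hence $\mu^*>1+\kappa/T^2$, and $T^{-2}=\Omega(R^2/t^2)=\Omega(\delta^{4/5}L^{2/5})$. □

## 4 A Rounding Algorithm

Throughout §4 and §5.1, $W\ge16$ is a power of two, and

$$\varepsilon=W^{-2},\qquad 2\le T\le W^2/16,\qquad M=\lfloor T/2\rfloor .$$

We will cut a trajectory at a rate that grows with the number of its moves.

**Definition 2.** For $s<M$, let $r_\pi(s)$ be the number of moves of $\pi$ before transition $s$, capped at $W$. For $s>M+1$, let it be the number of moves after transition $s$, capped at $W$. Put $r_\pi(M)=r_\pi(M+1)=0$. The *cut rate* of $\pi$ is $h_\pi(s)=\varepsilon r_\pi(s)\le1/W$.

For a trajectory plan $\nu$, write $\bar h_f(s)=\mathbb E_{\nu_f}h_\pi(s)$ and $\bar\ell_f(s)=\mathbb E_{\nu_f}\ell_\pi(s)$. Its *padded load* is

$$\Phi_\nu(s)=\sum_f\mathbb E_{\nu_f}\big[(1+h_\pi(s)+4\bar h_f(s))\,\ell_\pi(s)\big].$$

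**Theorem 2.** Given a trajectory plan $\nu$ for a $(\delta,L)$-instance, Algorithm 1 below computes in deterministic polynomial time a plan whose load at each transition $s$ is at most $\Phi_\nu(s)+O(\eta\sqrt W)\mathbf 1$.

### 4.1 Algorithm Design

We rely on the theorem of Guo, Fang and Lu [12, Theorem 1.1]: given vectors of Euclidean norm at most 1, a deterministic polynomial-time algorithm finds signs for which the signed sum has maximum norm $O(1)$. Their algorithm uses unit-cost arithmetic. A version with polynomial bit complexity on rational inputs is due to Li (see [12, §1.2]). All our other steps are polynomial in either model. The following consequence is standard [13], [14].

**Lemma 3.** Given explicit distributions on vectors of Euclidean norm at most $\Gamma$, one can choose in polynomial time one vector from each support so that their sum is within $O(\Gamma)$ of the sum of the means, in maximum norm.

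*Proof:* Let $2^b$ be at least the total support size. Round the probabilities up or down to multiples of $2^{-b}$, preserving each total. This costs at most $\Gamma$.

For $i=b,\dots,1$, each distribution has an even number of probabilities that are odd multiples of $2^{-i}$. Pair the corresponding vectors within each distribution, and sign all the pair differences by the cited theorem. In each pair, transfer mass $2^{-i}$ in the direction of the sign. This costs $O(2^{-i}\Gamma)$ and leaves multiples of $2^{-i+1}$. At the end all probabilities are integral. □

*Marking.* Given rates $q_s\in[0,1]$ on an interval of transitions, let $Q_s$ be their partial sums. Draw $U$ uniformly from $[0,1)$, and mark $s$ if $(Q_{s-1},Q_s]$ meets $U+\mathbb Z$. This is systematic sampling [18]. It has the following properties:

- Transition $s$ is marked with probability $q_s$.
- There are at most $1+\sum_sq_s$ marks.
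- Every run of unmarked transitions has total rate less than 1.
- There are $O(T)$ outcomes, which can be listed with their probabilities.

*Blocks.* Marked transitions divide the stages into *blocks*. Consider a block $[a,b]$ of a flow $f$. Its *internal* transitions are $a<s\le b$. Restrict the trajectories to the block, put $H_\pi=\sum_{a<s\le b}h_\pi(s)$, and suppose that $\mathbb EH_\pi\le1/2$. Call $\pi$ *calm* if $H_\pi\le1$, and *busy* otherwise. By Markov's inequality,

$$\chi:=\Pr[\text{calm}]\ge\tfrac12\ge\psi:=\mathbb E[H_\pi\mathbf 1_{\rm busy}].$$

*Hybrids.* We share the moves of a busy trajectory among several calm ones. Given a busy $\pi$, mark a set $J$ of internal transitions with rates $h_\pi(s)$. Independently, draw $\pi'$ from $\nu_f$ conditioned on being calm. The marks divide the block into $|J|+1$ segments. For each segment, form the *hybrid* that follows $\pi$ on that segment and $\pi'$ on the rest of the block.

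Give each of these hybrids weight $\nu_f(\pi)\Pr[J,\pi'\mid\pi]$. Give each calm trajectory its original weight times $1-\psi/\chi$. Since $\mathbb E[|J|\mid\pi]=H_\pi$, the total weight is $(1-\chi+\psi)+(\chi-\psi)=1$. We call this the *hybrid distribution* of the block. It has polynomial support.

*Encoding.* For a trajectory $\xi$ on the block, define $\hat\ell_\xi(s)=\ell_\xi(s)$ at internal transitions. Set $\hat\ell_\xi(a)=v_{\xi_a}$ if $a>0$, and $\hat\ell_\xi(b+1)=v_{\xi_b}$ if $b<T$. At all other $s\in\{0,\dots,T\}$, set $\hat\ell_\xi(s)=0$. If one trajectory is chosen in each block, the load of their concatenation is at most the sum of their vectors $\hat\ell$.

Let $2^{o(s)}$ be the largest power of two dividing $s$. We encode $\xi$ by its weighted dyadic differences:

$$\operatorname{enc}(\xi)=\Big((9/8)^{o(s)}\big(\hat\ell_\xi(s)-\hat\ell_\xi(s-2^{o(s)})\big)\Big)_{s=1}^T .$$

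**Algorithm 1: Block Rounding**

1. Route the splittable flows by their stage marginals.
2. For each unsplittable $f$, list the sets $K$ obtained by marking with rates $2\bar h_f(s)$. Choose one set $K_f$ per flow by applying Lemma 3 to the vectors $(\mathbf 1[s\in K]\,\bar\ell_f(s))_{s=1}^T$.
3. Form the hybrid distribution of every block defined by $K_f$. The marking ensures that $\mathbb EH_\pi\le1/2$ in each block.
4. Apply Lemma 3 to the encodings, with one distribution for every block of every unsplittable flow. Concatenate the chosen trajectories.

### 4.2 Congestion Bound

**Lemma 4.** Every $\xi$ in the support of a hybrid distribution has $\|\operatorname{enc}(\xi)\|_2=O(\eta\sqrt W)$.

*Proof:* Fix $i\ge0$ with $2^i\le T$, and put $w_i=W2^{-i/2}\ge1$. The *windows* $[s-2^i,s]$ with $o(s)=i$ are pairwise disjoint.

Let $I$ be an interval of transitions with $\sum_{s\in I}h_\pi(s)\le1$. We claim that at most $10w_i$ windows contain a move of $\pi$ that lies in $I$.

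Suppose that $q+1$ such windows are contained in $I\cap[1,M-1]$. Throughout the $(j+1)$-st of them, $r_\pi\ge\min(j,W)$. Hence

$$W^2\ge2^i\sum_{j=1}^q\min(j,W)\ge2^{i-1}q\min(q,W),$$

which gives $q\le2w_i$. The same bound holds in $I\cap[M+2,T]$ by symmetry. Any other window that meets $I$ contains an endpoint of $I$, or $M$, or $M+1$. The total is at most $4w_i+6\le10w_i$, as claimed.

Each move of a hybrid is a move of $\pi'$ inside the block, a move of $\pi$ inside the chosen segment, or one of at most two junctions. The claim applies to each of the first two kinds. It also applies directly to a calm trajectory.

The difference of $\hat\ell_\xi$ across a window vanishes unless the window contains a move of $\xi$, or $a$, or $b+1$. Thus at most $24w_i$ differences at level $i$ are nonzero. Each has norm at most $4\eta$. Since $81/64<\sqrt2$,

$$\|\operatorname{enc}(\xi)\|_2^2\le\sum_{i\ge0}(81/64)^i\cdot24W2^{-i/2}\cdot16\eta^2=O(\eta^2W).\qquad\square$$

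*Proof of Theorem 2:* In line 2, $|K|\le1+2T/W\le W$ and $\|\bar\ell_f(s)\|_2\le2\eta$. Lemma 3 therefore gives, with sums over unsplittable flows,

$$\sum_f\mathbf 1[s\in K_f]\,\bar\ell_f(s)\le\sum_f2\bar h_f(s)\bar\ell_f(s)+O(\eta\sqrt W)\mathbf 1.\tag{7}$$

Fix $\pi$, $\pi'$ and $J$ in a block. At each stage, one hybrid follows $\pi$ and $|J|$ hybrids follow $\pi'$. The hybrid distribution thus has the original stage marginals. So at $s\in K_f$, the two adjacent blocks together have expected load at most $2\bar\ell_f(s)$.

At an internal transition $s$, the loads of the $|J|+1$ hybrids sum to at most

$$\ell_\pi(s)+|J|\,\ell_{\pi'}(s)+\mathbf 1[s\in J]\big(\ell_\pi(s)+\ell_{\pi'}(s)\big).$$

This is an equality for $s\notin J$. For $s\in J$, two hybrids pass between $\pi$ and $\pi'$, each with load at most $\ell_\pi(s)+\ell_{\pi'}(s)$, and the other $|J|-1$ follow $\pi'$.

Now average, using $\Pr[s\in J\mid\pi]=h_\pi(s)$ and $\mathbb E\ell_{\pi'}(s)\le2\bar\ell_f(s)$. The first two terms, together with the retained calm trajectories, contribute exactly $\bar\ell_f(s)$. So the expected load at an internal transition is at most

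$$\bar\ell_f(s)+\mathbb E[h_\pi(s)\ell_\pi(s)]+2\bar h_f(s)\bar\ell_f(s).$$

Together with (7) and Lemma 1, this bounds the total expected load before line 4 by $\Phi_\nu(s)+O(\eta\sqrt W)\mathbf 1$.

By Lemmas 3 and 4, line 4 changes each summed difference at level $i$ by $O((8/9)^i\eta\sqrt W)$ on each link. Repeatedly deleting the lowest binary one of $s$ writes $\hat\ell(s)$ as a sum of differences, at most one per level. The error in each load is therefore $O(\eta\sqrt W)$. □

## 5 A Smoothing Algorithm

The padded load can exceed the load by a factor $1+\Theta(1/W)$. We now modify the trajectory plan so that the loss is only $1+O(1/W^2)$. This improves the final exponent from $2/3$ to $4/5$.

### 5.1 Algorithm Design

We use two operations. *Freezing* stops a small share of all traffic. Frozen traffic no longer needs room for its next move, so capacity is released on the paths it was about to enter. *Parking* places frequently moving flows in that released capacity. This lightens exactly the trajectories that have high cut rates.

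**Algorithm 2: Freezing and Parking**

For every flow $f$, splittable or not, output the distribution $\nu'_f$ of the trajectory $\tau$ defined as follows.

1. Draw $\pi$ and $\pi'$ independently from $\nu_f$.
2. *Freeze.* Select at most one $t\in\{1,\dots,T\}$, each with probability $\lambda=16\varepsilon$. If none is selected, put $\omega=\pi$.
   - If $t\le M$, draw $U$ uniformly from $\{M+1,\dots,T\}$. Let $\omega_s$ be $\pi_s$ for $s<t$, $\pi_{t-1}$ for $t\le s<U$, and $\pi_T$ for $s\ge U$.
   - If $t>M$, draw $U$ uniformly from $\{1,\dots,M\}$. Let $\omega_s$ be $\pi_0$ for $s<U$, $\pi_t$ for $U\le s<t$, and $\pi_s$ for $s\ge t$.
3. *Park.* Obtain $\tau$ from $\omega$ by applying at most one of the following options, each with probability $4\varepsilon$. The options are listed once for $\zeta=\pi$ and once for $\zeta=\pi'$.
   - For each $t<M$ among the first $W$ moves of $\zeta$: use path $\zeta_t$ in stages $t,\dots,M-1$.
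   - For each $t>M+1$ among the last $W$ moves of $\zeta$: use path $\zeta_{t-1}$ in stages $M+1,\dots,t-1$.

The probabilities are valid because $\lambda T\le1$ and $4W\cdot4\varepsilon\le1$. Stages 0 and $T$ never change. There are polynomially many outcomes, so $\nu'$ is a trajectory plan that can be listed deterministically.

**Theorem 3.** If $\nu$ has load at most $\mu\mathbf 1$ at every transition, then $\Phi_{\nu'}(s)\le(1+44\varepsilon)\mu\mathbf 1$ for every $s$.

*Proof:* Reversing time exchanges the two halves of the construction and replaces $M$ by $T-M$. We use only that each of these two lengths is at most twice the other. So assume $s\le M$. Define

$$X_t=\sum_f\mathbb E\,v_{\pi_t},\qquad Y_t=\sum_f\mathbb E\big[\mathbf 1[\pi_t\ne\pi_{t-1}]\,v_{\pi_t}\big].$$

By hypothesis, $X_t\le\mu\mathbf 1$ and $X_{t-1}+Y_t\le\mu\mathbf 1$.

*Freezing.* For each outcome of the selection in line 2, we sum over all flows the conditional expectation of $\ell_\omega(s)$.

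- If nothing is selected, or $s<t\le M$, the sum is at most $\mu\mathbf 1$.
- If $t\le s$, it equals $X_{t-1}\le\mu\mathbf 1-Y_t$.
- If $t>M$, it is at most $\Pr[U\ge s]X_0+\Pr[U\le s]X_t\le(1+1/M)\mu\mathbf 1$.

Since $T-M\le2M$,

$$\sum_f\mathbb E\,\ell_\omega(s)\le(1+32\varepsilon)\mu\mathbf 1-16\varepsilon\sum_{t\le s}Y_t.\tag{8}$$

*Parking.* Only options of the first kind with $t\le s$ affect transition $s$. Each gives $\ell_\tau(s)\le\ell_\omega(s)+v_{\zeta_t}$. If $t<s<M$, then in fact $\ell_\tau(s)=v_{\zeta_t}$. The number of options with $t<s<M$ is $r_\pi(s)+r_{\pi'}(s)$; for $s=M$ both quantities are zero.

Put $g=h_\pi(s)+\bar h_f(s)\le2/W$, where $\bar h_f$ refers to $\nu_f$. Averaging over line 3 and over $\pi'$ gives

$$\mathbb E[\ell_\tau(s)\mid\pi,\omega]\le(1-4g)\,\ell_\omega(s)+G_f,\tag{9}$$

where $G_f\ge0$ is the conditional expectation of the terms $v_{\zeta_t}$. Both $\pi$ and $\pi'$ have distribution $\nu_f$, so

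$$\sum_f\mathbb EG_f\le8\varepsilon\sum_{t\le s}Y_t.\tag{10}$$

*Padding.* For $s<M$, freezing and parking each add at most one move before $s$. For $s=M$ all cut rates vanish. Thus $h_\tau(s)\le h_\pi(s)+2\varepsilon$, and

$$1+h_\tau(s)+4\,\mathbb Eh_\tau(s)\le1+10\varepsilon+4g\le2 .$$

The middle expression depends only on $\pi$, so we may multiply (9) by it. We have $(1+10\varepsilon+4g)(1-4g)\le1+10\varepsilon$. Summing over flows and using (10) and then (8),

$$\Phi_{\nu'}(s)\le(1+10\varepsilon)\sum_f\mathbb E\,\ell_\omega(s)+16\varepsilon\sum_{t\le s}Y_t\le(1+10\varepsilon)(1+32\varepsilon)\mu\mathbf 1 .$$

As $\varepsilon\le1/256$, this is at most $(1+44\varepsilon)\mu\mathbf 1$. □

### 5.2 Approximation Ratio

**Theorem 4.** There are an absolute constant $K$ and a deterministic polynomial-time algorithm that, for every $(\delta,L)$-instance of MCUP, finds a plan with the prescribed number of stages and congestion at most

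$$\min\{2\tilde\mu,\ \tilde\mu+K\eta^{4/5}\tilde\mu^{1/5}\}.$$

If $\mu^*\ge1$, its approximation ratio is at most $\min\{2,\,1+K\delta^{4/5}L^{2/5}\}$.

*Proof:* For $T=1$ there is only one plan. Otherwise solve the linear program. If $\tilde\mu<1024\eta$, then $\tilde\mu\le256\eta^{4/5}\tilde\mu^{1/5}$, and the one-shot plan suffices.

In the remaining case, let $W\ge16$ be the largest power of two not exceeding $(\tilde\mu/\eta)^{2/5}$. If $T\le W^2/16$, start from an optimal fractional plan. If $T>W^2/16$, start from the interpolation with $W^2/16$ transitions, and append idle stages after rounding. Either fractional plan has congestion at most $(1+16\varepsilon)\tilde\mu$.

Apply Lemma 1, Algorithm 2 and Algorithm 1, in that order. By Theorems 2 and 3, the congestion is at most

$$(1+44\varepsilon)(1+16\varepsilon)\tilde\mu+O(\eta\sqrt W)=\tilde\mu+O\big(\tilde\mu/W^2+\eta\sqrt W\big)=\tilde\mu+O(\eta^{4/5}\tilde\mu^{1/5}).$$

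Return the better of this plan and the one-shot plan. The ratio follows from $\tilde\mu\le\mu^*$ and $(\mu^*)^{1/5}\le\mu^*$. □

For $11\le L\le11\delta^{-1/3}$ and instances with $\mu^*\ge1$, Theorems 1 and 4 show that the best polynomial-time ratio is $1+\Theta(\delta^{4/5}L^{2/5})$, unless P = NP. Unconditionally, they show that the worst integrality gap over instances with $\tilde\mu\ge1$ is of the same form.

An up–down path in a three-level fat-tree has at most six links, including host links. This gives the following improvement of the factor 4 in [1].

**Corollary 1.** On three-level fat-trees with up–down paths, $(\delta,6)$-instances of MCUP with $\mu^*\ge1$ can be approximated within $\min\{2,1+O(\delta^{4/5})\}$, for any number of pods and stages.

## 6 An Algorithm for BCUP

**Theorem 5.** Suppose that a $(\delta,L)$-instance has a plan of congestion at most $\sigma$, where $\sigma\ge1$. Let $T^*$ be the least number of transitions of such a plan. In time polynomial in the input length and $1/\delta$, one can find a plan with at most $\min\{T^*,\lceil\eta^{-4/5}\rceil\}$ transitions and congestion $(1+O(\eta^{4/5}))\sigma$.

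*Proof:* Put $T_1=\lceil\eta^{-4/5}\rceil$. Let $T$ be the least number in $\{1,\dots,T_1\}$ for which the fractional optimum is at most $\sigma$, or $T_1$ if there is none. In both cases $T\le T^*$. In the second case, $\mu_0\le\sigma$ and interpolation bound the fractional optimum by $(1+\eta^{4/5})\sigma$. Apply Theorem 4 with $T$ transitions. □

## 7 Conclusion

For paths of bounded length $L\ge11$ and optimum at least 1, the best polynomial-time ratio for MCUP is $1+\Theta_L(\delta^{4/5})$, unless P = NP. The upper bound comes from using capacity released in the fractional plan to pay for cutting trajectories. The lower bound comes from forcing most flows to keep their choices over many stages.

The hardness construction uses prescribed paths in a general network, so fat-trees may admit a better exponent. We have not determined the optimal dependence on $L$ beyond $L=11\delta^{-1/3}$. Our constants are large, and we make no experimental claims.

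## Appendix A: Proof of Lemma 2

Choose the entries of $A$ independently and uniformly. We show that two properties hold together with positive probability.

**(a)** For all $y\in\{-2,\dots,2\}^t$, we have $\sum_i|\langle A_i,y\rangle|\ge m\|y\|_2/16$.

The second moment of $\langle A_i,y\rangle$ is $\|y\|_2^2$, and its fourth moment is at most $3\|y\|_2^4$. By the Paley–Zygmund inequality, $|\langle A_i,y\rangle|\ge\|y\|_2/2$ with probability at least $3/16$. By Hoeffding's inequality, the probability that fewer than $m/8$ rows satisfy this is at most $e^{-m/128}=e^{-4t}$. So (a) fails with probability at most $5^te^{-4t}<0.1$.

**(b)** Let $1\le q\le m$ and $\Lambda_q=\ln(2em/q)$. For all $u\in\{0,\pm1\}^m$ and $w\in\{0,\pm1\}^t$ with supports of size at most $q$,

$$u^{\mathsf T}Aw\le q\sqrt{8\Lambda_q|\operatorname{supp}w|}.$$

There are at most $e^{2q\Lambda_q}$ such pairs. By Hoeffding's inequality, each violates the bound with probability at most $e^{-4q\Lambda_q}$. So (b) fails with probability at most $\sum_{q\ge1}(2e)^{-2q}<0.1$.

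Fix $A$ satisfying (a) and (b). Let $I$ be a set of at most $q$ rows, and let $w$ satisfy $\|w\|_\infty\le4$ and $|\operatorname{supp}w|\le q$. The vector $w/4$ is a convex combination of sign vectors on its support, so (b) gives

$$\sum_{i\in I}|\langle A_i,w\rangle|\le4q\sqrt{8\Lambda_q|\operatorname{supp}w|}.\tag{11}$$

Now take a sequence $y(1),\dots,y(m)$. If $V>m$, the claimed lower bound is negative for $K_0\ge1$. Otherwise form a list of events: row 1, the unit coordinate changes leading monotonically from $y(1)$ to $y(2)$, row 2, and so on. Pad the list with empty events to length $2m$, which is a power of two.

For a dyadic interval of the list, let $w$ be the net change in its left half, and let $I$ be the set of rows in its right half. Then $\|w\|_\infty\le4$. Moreover, $y(i)-y(1)$ is the sum of the vectors $w$ over the intervals with $i\in I$.

There are $m/q$ intervals of length $2q$, and the support sizes of their vectors $w$ sum to at most $V$. By (11) and Cauchy–Schwarz, together they contribute at most $4\sqrt{8\Lambda_q\,qmV}$. Summing over $q=m2^{-j}$,

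$$\sum_i|\langle A_i,y(i)-y(1)\rangle|\le4m\sqrt{8V}\sum_{j\ge0}2^{-j/2}\sqrt{\ln(2e\cdot2^j)}\le K_0m\sqrt V .$$

Property (a) for $y(1)$ and the triangle inequality complete the proof. □
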